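# A short complexity proof for the weighted full-Newton step interior-point algorithm for $P_*(\kappa)$-LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Achache's iteration bound for the weighted full-Newton step algorithm for $P_*(\kappa)$-linear complementarity problems. The algorithm and its parameters are unchanged. Suppose that the starting pair is strictly feasible and meets the algorithm's proximity condition for a weight vector $w^0>0$ with $\max(w^0)\le\frac12$. For $0<\epsilon<n$, the gap is then at most $\epsilon$ after $O((1+\kappa)\sigma\sqrt n\log\frac n\epsilon)$ iterations, where $\sigma=\max(w^0)/\min(w^0)$. The proof rests on one scalar inequality and one scalar identity. It holds for every $n\ge1$, and it also admits a larger update parameter, for which $\sigma$ is replaced by $\sqrt\sigma$.

**Keywords.** Linear complementarity problems, $P_*(\kappa)$-matrix, weighted path, full-Newton step, iteration bound.

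**Mathematics Subject Classification.** 90C33, 90C51.

## 1. Introduction

Given a $P_*(\kappa)$-matrix $M\in\mathbf R^{n\times n}$ and a vector $q\in\mathbf R^n$, the linear complementarity problem (LCP) asks for $x,y\in\mathbf R^n$ with

$$y=Mx+q,\qquad x^Ty=0,\qquad x,y\ge0. \tag{1.1}$$

The class $P_*(\kappa)$ and its interior-point theory are due to Kojima *et al.* [4]. Weighted paths, which allow a start away from the central path, are part of the target-following framework of Jansen *et al.* [3] for linear optimization (LO). Wang *et al.* [8] analysed full-Newton steps along the central path of a $P_*(\kappa)$-LCP. Achache and Khebchache [2] treated weighted paths for monotone LCP, and Achache [1] extended their analysis to $P_*(\kappa)$-LCP. His main result, Theorem 3.10 of [1], is reached through eight lemmas.

Shorter analyses are known for related algorithms. Mehlhorn and Saxena [6] gave an elementary one for the central path in LO, and included a more compact variant by Karrenbauer. Both use the orthogonality of the search directions, which fails for $P_*(\kappa)$-LCP. Recently, Ma, Végh and Vladu [5, Thm. 4.2] gave a simple proof of an $O((1+\kappa)\sqrt n)$ bound per constant-factor reduction of the gap. Their proof concerns the central path and a modified Newton direction, and it rests on an operator-norm estimate for $(I+DMD)^{-1}$ with $D$ positive diagonal. Their main theorem improves the dependence on $\kappa$ at the price of a higher power of $n$.

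Our aim is to prove Achache's theorem, with his parameters, directly from the definition of a $P_*(\kappa)$-matrix. The main point is to treat the Newton step and the weight update together. By the identity (3.4) below, the new squared error is exactly a term due to the update plus a convex combination of two terms due to the step. All three terms have the same upper bound, so the induction closes at once.

The ingredients have the following origins. The sign-splitting estimate in Lemma 3.1 is classical [4] and also occurs in [1]. Karrenbauer's argument in [6] works with unscaled directions and the $1$-norm, and our positivity argument is that of [6, Claim 5]. The identity (3.4) is a weighted, non-orthogonal form of the formula for the barrier update in Roos *et al.* [7]. Our contribution is to use this form of the identity so that these few facts make up the entire proof. No result from the literature is assumed.

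Section 2 recalls the algorithm, Section 3 contains the proof, and Section 4 compares it with the earlier ones.

Products and inequalities of vectors are componentwise, and $e$ is the all-ones vector. We write $\|h\|_1=\sum_i|h_i|$, and $\min(w)$ and $\max(w)$ for the extreme components of $w$. Logarithms are natural.

## 2. The weighted full-Newton step algorithm for $P_*(\kappa)$-LCP

Let $\kappa\ge0$. The matrix $M$ is a $P_*(\kappa)$-matrix if, for every $u\in\mathbf R^n$, the vector $h=u(Mu)$ satisfies

$$\sum_{h_i<0}|h_i|\le(1+4\kappa)\sum_{h_i>0}h_i. \tag{2.1}$$

A pair $(x,y)$ is *strictly feasible* if $y=Mx+q$ and $x,y>0$. It is an *$\epsilon$-approximate solution* of (1.1) if, in addition, $x^Ty\le\epsilon$.

**Assumption 2.1.** $M$ is a $P_*(\kappa)$-matrix, and a strictly feasible pair $(x^0,y^0)$ is given.

### 2.1. Weighted path, search direction and proximity

The algorithm aims at the equation $xy=w$ while the weight vector $w>0$ shrinks along a ray. At a strictly feasible pair it solves

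$$\Delta y=M\Delta x,\qquad y\Delta x+x\Delta y=r \tag{2.2}$$

with $r=w-xy$, and it sets

$$x_+=x+\Delta x,\qquad y_+=y+\Delta y,\qquad w_+=(1-\theta)w.$$

The proximity measure $\delta\ge0$ and the weight ratio $\sigma_C$ of [1] are given by

$$\delta(x,y;w)^2=\frac1{4\min(w)}\sum_i\frac{(w_i-x_iy_i)^2}{x_iy_i},\qquad \sigma_C(w)=\frac{\max(w)}{\min(w)}. \tag{2.3}$$

### 2.2. The algorithm

> **Input:** $\epsilon>0$; parameters $\theta,\tau\in(0,1)$; a strictly feasible pair $(x^0,y^0)$ and $w^0>0$ with $\delta(x^0,y^0;w^0)\le\tau$.
>
> Set $(x,y,w):=(x^0,y^0,w^0)$.
>
> **While** $x^Ty>\epsilon$: solve (2.2) with $r=w-xy$, and set $(x,y,w):=(x_+,y_+,w_+)$.

**Figure 1.** The algorithm of [1].

## 3. Complexity analysis

### 3.1. The Newton direction

**Lemma 3.1.** *Let $x,y>0$ and $r\in\mathbf R^n$, and put $s=\frac14\sum_i r_i^2/(x_iy_i)$. Then (2.2) has a unique solution, and $h=\Delta x\Delta y$ satisfies*

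$$e^Th\le s,\qquad \|h\|_1\le2(1+2\kappa)s.$$

*Proof.* For any solution of (2.2), the inequality $4ab\le(a+b)^2$ gives

$$4x_iy_ih_i\le(y_i\Delta x_i+x_i\Delta y_i)^2=r_i^2 .$$

So the positive components of $h$ sum to at most $s$. By (2.1), the absolute values of the negative ones sum to at most $(1+4\kappa)s$. Both bounds follow.

If $r=0$, the bounds force $h=0$. Then $y_i\Delta x_i$ and $x_i\Delta y_i$ have sum and product zero, so both vanish. Hence the square linear system (2.2) is nonsingular. □

### 3.2. Feasibility and proximity after one iteration

**Lemma 3.2.** *Let $(x,y)$ be strictly feasible, let $w>0$, and suppose that*

$$0<\tau\le\frac1{\sqrt8\,(1+2\kappa)},\qquad 0<\theta\le\tau\sqrt{\frac{\min(w)}{e^Tw}}. \tag{3.1}$$

*If $\delta(x,y;w)\le\tau$, then $(x_+,y_+)$ is strictly feasible, $x_+y_+\le2w_+$, and $\delta(x_+,y_+;w_+)\le\tau$.*

*Proof.* Put $m=\min(w)$, and note that $\theta\le\tau\le1/\sqrt8<3/8$. For $r=w-xy$, Lemma 3.1 applies with $s=m\,\delta(x,y;w)^2\le\tau^2m$. Therefore

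$$e^Th\le\tau^2m,\qquad \|h\|_1\le2(1+2\kappa)\tau^2m\le\frac{\tau m}{\sqrt2}\le\frac m4. \tag{3.2}$$

By (2.2), the vector $z=x_+y_+$ equals $w+h$. Hence

$$\tfrac34w\le z\le\tfrac54w\le2w_+,\qquad \sum_i\frac{h_i^2}{z_i}\le\frac{\|h\|_1^2}{3m/4}\le\tau^2m. \tag{3.3}$$

Since $z>0$, corresponding components of $x_+$ and $y_+$ are nonzero and have the same sign. That sign is positive, because $yx_++xy_+=xy+w>0$. Also $y_+=Mx_++q$, so the new pair is strictly feasible.

We have $z-w_+=\theta z+(1-\theta)h$. Square this, divide by $z$, and replace $\theta^2z$ by $\theta^2w+\theta^2h$. Summing the components gives, with $\lambda=(1-\theta)^2\in(0,1)$,

$$\sum_i\frac{(z_i-(w_+)_i)^2}{z_i}=\theta^2e^Tw+(1-\lambda)\,e^Th+\lambda\sum_i\frac{h_i^2}{z_i}. \tag{3.4}$$

By (3.1)–(3.3), each of $\theta^2e^Tw$, $e^Th$ and $\sum_ih_i^2/z_i$ is at most $\tau^2m$. So (3.4) is at most $2\tau^2m$, and

$$\delta(x_+,y_+;w_+)^2\le\frac{2\tau^2m}{4(1-\theta)m}\le\tau^2. \qquad\square$$

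### 3.3. Complexity bound

**Theorem 3.3.** *Under Assumption 2.1, let $w^0>0$, let $\tau$ and $\theta$ satisfy (3.1) for $w=w^0$, and suppose that $\delta(x^0,y^0;w^0)\le\tau$. Then the algorithm is well defined, and for every $\epsilon>0$ it returns an $\epsilon$-approximate solution after at most*

$$\max\left\{1,\ \left\lceil\frac1\theta\log\frac{2e^Tw^0}{\epsilon}\right\rceil\right\}$$

*iterations.*

*Proof.* Condition (3.1) is unchanged when $w$ is multiplied by a positive scalar. By induction, Lemma 3.2 applies at every iteration. After $k\ge1$ iterations the pair is therefore strictly feasible, and

$$(x^k)^Ty^k\le2(1-\theta)^k\,e^Tw^0\le2\exp(-k\theta)\,e^Tw^0 .$$

This is at most $\epsilon$ once $k\theta\ge\log(2e^Tw^0/\epsilon)$. □

Achache's theorem is the following special case.

**Corollary 3.4** ([1, Thm. 3.10]). *Under Assumption 2.1, let $w^0>0$ satisfy $\max(w^0)\le\frac12$, as the choice $w^0=\frac{x^0y^0}{2\max(x^0y^0)}$ does. Let*

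$$\tau=\frac1{2(\sqrt2+4\kappa)},\qquad \theta=\frac1{2(\sqrt2+4\kappa)\sqrt n\,\sigma_C(w^0)},$$

*and suppose that $\delta(x^0,y^0;w^0)\le\tau$. For $0<\epsilon<n$, the algorithm returns an $\epsilon$-approximate solution after at most*

$$\left\lceil2(\sqrt2+4\kappa)\,\sigma_C(w^0)\sqrt n\,\log\frac n\epsilon\right\rceil$$

*iterations, which is $O\big((1+\kappa)\sigma_C(w^0)\sqrt n\log\frac n\epsilon\big)$. If $w^0$ is a multiple of $e$, for example $w^0=e/2$, the bound is $O\big((1+\kappa)\sqrt n\log\frac n\epsilon\big)$.*

*Proof.* Condition (3.1) holds because $2(\sqrt2+4\kappa)\ge\sqrt8(1+2\kappa)$ and $e^Tw^0/\min(w^0)\le n\sigma_C(w^0)\le n\sigma_C(w^0)^2$. Since $2e^Tw^0\le n$, Theorem 3.3 gives the bound. □

## 4. Conclusions and remarks

The iteration bound of [1] follows from the inequality $4ab\le(a+b)^2$, one use of the definition (2.1), and the identity (3.4).

Compared with [1], the proof needs no scaled directions, no Euclidean estimate of $\Delta x\Delta y$, no continuity argument in a steplength, no quadratic convergence lemma and no auxiliary monotone functions. It also removes the restriction $n\ge4$ in Lemma 3.7 of [1]. Compared with [6], it needs neither orthogonality nor the inequality $\|u\|_1\le\sqrt n\,\|u\|_2$, since the dimension enters only through $e^Tw$. Compared with [5], it needs no estimate of an inverse matrix, and it covers the standard Newton direction with arbitrary positive weights.

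Two further facts come from the same estimates.

**Remark 4.1.** Take equality in both upper bounds of (3.1). Then $1/\theta\le\sqrt8(1+2\kappa)\sqrt{n\sigma_C(w^0)}$, so the factor $\sigma_C(w^0)$ in Corollary 3.4 improves to $\sqrt{\sigma_C(w^0)}$. Square-root dependence on the weight ratio is familiar from target-following methods for LO [3, 7]. Moreover, $w^0=x^0y^0$ gives $\delta(x^0,y^0;w^0)=0$, so Theorem 3.3 applies from any strictly feasible pair.

**Remark 4.2.** Local quadratic convergence was not used, but it is easy to recover. Let $(x,y)$ be strictly feasible with $\delta=\delta(x,y;w)\le1/(\sqrt8(1+2\kappa))$. As in (3.2) and (3.3), we have $\|h\|_1\le2(1+2\kappa)\delta^2m$ and $z_i\ge\frac34m$ for all $i$. Hence

$$\delta(x_+,y_+;w)=\Big(\frac1{4m}\sum_i\frac{h_i^2}{z_i}\Big)^{1/2}\le\frac2{\sqrt3}(1+2\kappa)\,\delta^2\le(\sqrt2+4\kappa)\,\delta^2,$$

which contains Corollary 3.6 of [1].
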